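# A Short Proof of Neighborhood False Discovery Rate Control for Gaussian Markov Random Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short proof of the false discovery rate (FDR) theorem for nsSLOPE, the procedure of Lee, Sobczyk and Bogdan for learning a Gaussian Markov random field with the sorted $\ell_1$-norm. One use of the triangle inequality shows that the set of rejected groups maximizes an explicit score, and one conditioning step then gives FDR control at the target level $q$. The groups may have any sizes, and no earlier result on SLOPE is needed. The published theorem also displays an intermediate bound $G_0q/d$, where $G_0$ counts null groups and $d$ counts variables. We show that this bound is false as printed. It holds for the number of falsely rejected groups, whereas for the FDR itself $G_0$ must be replaced by the number of null variables. We prove both statements and show that the corrected constant is asymptotically sharp.

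## 1. Introduction

The edges of a Gaussian Markov random field are the nonzero off-diagonal entries of its inverse covariance matrix. They can be estimated by regressing each variable on the others, an approach analyzed with the LASSO in Reference [1]. The nsSLOPE procedure of Reference [2] solves these regressions with SLOPE [3,4]. Its main guarantee, Theorem 4 of Reference [2], is that the FDR in each neighborhood is controlled when the predictors form mutually orthogonal groups.

### SLOPE and FDR Control

SLOPE penalizes a vector $\beta\in\mathbb R^d$ by

$$
J_\lambda(\beta):=\sum_{k=1}^d\lambda_k|\beta|_{(k)},\qquad \lambda_k:=\Phi^{-1}\Big(1-\frac{kq}{2d}\Big), \tag{1}
$$

where $|\beta|_{(1)}\ge\dots\ge|\beta|_{(d)}$ and $\Phi$ is the standard normal distribution function. We take $q\in(0,1]$, since nothing is rejected when $q=0$. The weights are nonnegative and decreasing, so $J_\lambda(\beta)$ is the maximum of $\sum_k\lambda_k|\beta_{\pi(k)}|$ over permutations $\pi$. In particular, $J_\lambda$ satisfies the triangle inequality.

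FDR control for orthogonal designs was established in References [3,4] through two lemmas. The first identifies the rejections given their number. The second compares the solution with that of another SLOPE problem, which has one observation deleted and the weights shifted. Reference [2] quotes both lemmas without proof. Reference [5] describes the number of rejections by a system of partial-sum inequalities, and Reference [6] gives a formula for the proximal operator. All of these work with sorted statistics.

We replace both lemmas by one inequality between sets (Lemma 1), so that the data are never sorted and no second SLOPE problem appears. The principle behind the inequality is known. The support of a proximal solution optimizes a set function, as shown for submodular penalties, including the sorted $\ell_1$-norm, in References [7,8] and for total variation in Reference [9]. For orthonormal columns, the partial-sum inequalities of Reference [5] express the same fact. Our probabilistic step is the usual conditioning argument [10], applied to a procedure that is self-consistent in the sense of Reference [11]. Our contribution is a direct derivation of the inequality from a single perturbation, the observation that it supplies everything this argument needs, and the corrected constant.

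## 2. nsSLOPE under Group Assumptions

### 2.1. Sub-Problems

Fix one of the $p$ nodes and put $d=p-1$. Let $b\in\mathbb R^n$ hold its observations, and let $A=[a_1,\dots,a_d]$ hold those of the other nodes. Conditionally on $A$,

$$
b=A\beta^*+\nu,\qquad \nu\sim\mathcal N(0,\sigma^2I_n),
$$

and the neighbors of the node are the indices $i$ with $\beta_i^*\ne0$. The sub-problem for this node minimizes

$$
\tfrac12\|b-A\beta\|^2+\sigma J_\lambda(\beta). \tag{2}
$$

We work in the setting of Section 4.2 of Reference [2]. The noise level $\sigma$ is known, and $G$ is a partition of $\{1,\dots,d\}$ into groups such that:

1. Columns in different groups are orthogonal.
2. All columns satisfy $\|a_i\|\le1$, and the sums $\tilde a_g:=\sum_{i\in g}a_i$ are nonzero. Thus $w_g:=\|\tilde a_g\|$ satisfies $0<w_g\le|g|$.
3. The vector $\beta^*$ is constant on each group. We call $g$ *null* if this constant is zero.

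The procedure to be analyzed minimizes (2) over vectors that take a common value $\beta_g$ on each group. Dividing $b$, $\beta$ and $\beta^*$ by $\sigma$, we may assume $\sigma=1$. The vectors $\tilde a_g/w_g$ are orthonormal, so the statistics $y_g:=\langle\tilde a_g,b\rangle/w_g$ are independent, and $y_g\sim\mathcal N(0,1)$ when $g$ is null. Dropping an additive constant, the estimate is

$$
\hat\beta=\operatorname*{arg\,min}_{\beta\text{ constant on groups}}F(\beta),\qquad F(\beta):=\frac12\sum_{g\in G}(y_g-w_g\beta_g)^2+J_\lambda(\beta). \tag{3}
$$

It exists and is unique by strong convexity. The set of rejected groups is $S:=\{g:\hat\beta_g\neq0\}$, and the number of individual rejections is $R:=\sum_{g\in S}|g|$.

### 2.2. Connection to the Original Formulation

Theorem 4 of Reference [2] concerns the reduced problem numbered (10) there, which is (3) in the variables $\beta'_g=w_g\beta_g$. The reduction is justified there by assuming that the columns within a group are close enough to force the solution of (2) to be constant on groups [12]. Any such solution solves (3), and we will not otherwise need the closeness assumption.

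Reference [2] also rewrites $J_\lambda(\beta)$ as $J_{\lambda'}(\beta')$. Here $\lambda'_k$ is the sum of the weights occupied by the $k$th ranked group $g$, divided by $w_g$. If all groups have the same size and the same $w_g$, then $\lambda'$ is a fixed sequence. In general it changes with the ranking, and the identity requires ranking by $|\beta_g|$ rather than by $|\beta'_g|$ as printed. We therefore keep the penalty in the form $J_\lambda(\beta)$ that nsSLOPE uses. Section 3.3 shows that treating $\lambda'$ as fixed would make the theorem false.

## 3. Analysis

In this section, we (i) describe the set of rejected groups, (ii) deduce FDR control and (iii) examine the constant. The proof consists of the first two parts only.

### 3.1. The Set of Rejected Groups

For $T\subseteq G$, let $\mathbf 1_T\in\mathbb R^d$ be the indicator vector of the union of the groups in $T$, and let $N(T):=\sum_{g\in T}|g|$. Then $J_\lambda(\mathbf 1_T)=\lambda_1+\dots+\lambda_{N(T)}$. Define the *score*

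$$
\Psi(T):=\sum_{g\in T}w_g|y_g|-J_\lambda(\mathbf 1_T).
$$

**Lemma 1.** *For every $T\subseteq G$,*

$$
\Psi(S)-\Psi(T)\ \ge\sum_{g\in S\setminus T}w_g^2|\hat\beta_g|.
$$

*In particular, $S$ maximizes $\Psi$, and every maximizer contains $S$.*

**Proof.** Changing the signs of $y_g$ and $\beta_g$ together does not change $F$, so we may assume that all $y_g\ge0$. Then $F(|\hat\beta|)\le F(\hat\beta)$, and hence $\hat\beta\ge0$.

For small $\epsilon>0$, subtracting $\epsilon\mathbf 1_S$ from $\hat\beta$ preserves the signs and the order of its entries, so it lowers the penalty by exactly $\epsilon J_\lambda(\mathbf 1_S)$. The triangle inequality then gives

$$
J_\lambda(\hat\beta-\epsilon\mathbf 1_S+\epsilon\mathbf 1_T)\le J_\lambda(\hat\beta)-\epsilon J_\lambda(\mathbf 1_S)+\epsilon J_\lambda(\mathbf 1_T).
$$

The quadratic part of $F$ has partial derivatives $w_g^2\hat\beta_g-w_gy_g$ at $\hat\beta$, and $\hat\beta_g=0$ outside $S$. Therefore

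$$
0\le F(\hat\beta-\epsilon\mathbf 1_S+\epsilon\mathbf 1_T)-F(\hat\beta)\le\epsilon\Big(\Psi(S)-\Psi(T)-\sum_{g\in S\setminus T}w_g^2\hat\beta_g\Big)+O(\epsilon^2).
$$

Divide by $\epsilon$ and let $\epsilon\to0$. ∎

### 3.2. Neighborhood FDR Control

Let $G_0$ be the number of null groups and $d_0$ the number of variables in them. Let $V_G$ be the number of rejected null groups and $V$ the number of variables in them, that is, the number of false individual rejections.

**Theorem 1.** *The procedure (3) with the weights (1) satisfies*

$$
\mathrm{FDR}=\mathbb E\Big[\frac{V}{R\vee1}\Big]\le\frac{d_0\,q}{d}\le q
\qquad\text{and}\qquad
\mathbb E\Big[\frac{V_G}{R\vee1}\Big]\le\frac{G_0\,q}{d}.
$$

**Proof.** Fix a null group $g$. Among the sets $T$ containing $g$, consider those with the highest score, and let $r\in\{1,\dots,d\}$ be the least value of $N(T)$ among them. The statistic $y_g$ adds the same amount to the score of every set containing $g$. Hence $r$ is a function of the other statistics, and so it is independent of $y_g$.

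Suppose that $g\in S$. By Lemma 1, $S$ has the highest score and lies inside every other set with that score, so $R=r$. The lemma also gives $\Psi(S)>\Psi(S\setminus\{g\})$, whence

$$
w_g|y_g|>\lambda_{r-|g|+1}+\dots+\lambda_r\ge|g|\lambda_r\ge w_g\lambda_r.
$$

Thus $g\in S$ implies both $R=r$ and $|y_g|>\lambda_r$. Conditioning on $r$ and using (1), we obtain

$$
\mathbb E\Big[\frac{\mathbb 1\{g\in S\}}{R\vee1}\Big]\le\mathbb E\Big[\frac{\mathbb 1\{|y_g|>\lambda_r\}}{r}\Big]=\mathbb E\Big[\frac1r\cdot\frac{rq}{d}\Big]=\frac qd. \tag{4}
$$

Summing (4) over the null groups, with weights $|g|$ for $V$ and with weights $1$ for $V_G$, proves both claims. ∎

When the groups are single unit columns, Theorem 1 is the orthogonal-design theorem of References [3,4]. The proof also applies to any nonincreasing weights that are at least those in (1), with the first equality in (4) becoming an inequality. This covers the adjusted sequence in Section 3.2 of Reference [2].

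### 3.3. Discussion on the Constant

Theorem 4 of Reference [2] is printed as $\mathrm{FDR}\le G_0q/d\le q$. Its proof counts each rejected null group once, so the expectation computed there involves $V_G$ instead of $V$. Theorem 1 contains the bound for that expectation as well as the conclusion $\mathrm{FDR}\le q$. It gives the printed chain exactly when the null groups are singletons. For every larger group size, the printed chain can fail.

**Proposition 1.** *Let $m\ge2$, $K\ge1$ and $d=Km$. Take $K$ orthonormal vectors, and let each group consist of $m$ copies of one of them. Let one group be null and let all other coefficients equal $t$, so that $G_0=1$ and $d_0=m$. Then*

$$
\lim_{t\to\infty}\mathrm{FDR}\ >\ \frac{d-m+1}{d}\cdot\frac{d_0\,q}{d}\ \ge\ \frac{G_0\,q}{d}.
$$

**Proof.** Let $g$ be the null group. With probability tending to one, $|y_h|>\lambda_1$ for all $h\ne g$. On this event, adding any such $h$ to a set raises the score, so $S$ is $G$ or $G\setminus\{g\}$. By Lemma 1, $S=G$ exactly when $\Psi(G)>\Psi(G\setminus\{g\})$. This means that $|y_g|>\bar\lambda$, where $\bar\lambda$ is the mean of $\lambda_{d-m+1},\dots,\lambda_d$. Since $\bar\lambda<\lambda_{d-m+1}$,

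$$
\lim_{t\to\infty}\mathrm{FDR}=\frac md\,\mathbb P(|y_g|>\bar\lambda)>\frac md\cdot\frac{(d-m+1)q}{d}.
$$

The second inequality follows from $m(d-m+1)-d=(m-1)(d-m)\ge0$. ∎

These designs meet the closeness assumption of Reference [2] for every $b$. Their groups have equal sizes and norms, so the counterexample does not depend on how $\lambda'$ is read. Letting $K\to\infty$ shows that the constant $d_0q/d$ is asymptotically sharp for each group size.

For a small instance, take a single null group with $d=m=2$ and $q=0.05$. Then $\mathrm{FDR}=\mathbb P(w_g|y_g|>\lambda_1+\lambda_2)\approx0.036$, whereas $G_0q/d=0.025$. This expression is continuous in $w_g$, so the failure persists for distinct, nearly equal columns.

Finally, $\lambda'$ cannot in general be frozen at one ranking. Take $\beta^*=0$ and $d=2m$, with one group of $m$ equal unit columns ranked first, followed by $m$ unit singletons. Then

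$$
\lambda_1'=\frac1m\sum_{k=1}^m\lambda_k\le\int_0^1\Phi^{-1}(1-qu/4)\,du<\infty
$$

uniformly in $m$. SLOPE with these fixed weights makes a rejection whenever $\max_g|y_g|>\lambda_1'$, so its FDR tends to one as $m\to\infty$. The procedure (3) has FDR at most $q$ on the same design.

## 4. Conclusions

We derived neighborhood FDR control for nsSLOPE from one perturbation of the objective and one conditioning step. The argument covers groups of unequal sizes and norms, to which the fixed-weight lemmas of References [3,4] do not directly apply, and it identifies the correct intermediate constant. As in Reference [2], the guarantee concerns a single neighborhood, a known noise level and exactly orthogonal groups. We make no claim about the FDR of the whole estimated graph.
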